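\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M^d}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}

\title{A Short Proof of Simultaneous CNN Approximation on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Zhou and Shi on simultaneous Sobolev approximation by ReLU--ReQU convolutional neural networks (CNNs) on compact manifolds. The approximant is a linear combination of affine copies of one tensor-product B-spline, and the network computes it exactly. The only error is a Euclidean spline error, which we estimate directly from its Fourier transform. The argument covers single-channel and multichannel networks and all real orders $0\le s<k$. It keeps the parameter count $O(\varepsilon^{-d/(k-s)})$, removes the logarithmic factor from the width, and makes both depths independent of the accuracy $\varepsilon$.
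\end{abstract}

\section{Introduction}\label{sec:intro}

A convolutional neural network (CNN) that is used to solve a differential equation has to approximate the derivatives of the solution together with its values. When the equation is posed on a low-dimensional manifold, one also wants the rate of approximation to be determined by the dimension of that manifold. This paper gives an elementary account of why both requirements can be met.

Let $\M\subset\R^D$ be a compact $d$-dimensional manifold, and let $\HH^k(\M)$ be its $L^2$-Sobolev space of order $k$. Given $f\in\HH^k(\M)$, the problem is to find a small CNN $u$ with
\[
\|f-u\|_{\HH^s(\M)}\lesssim\varepsilon,\qquad 0\le s<k.
\]
The networks in question consist of ReLU convolutional layers followed by ReQU fully connected layers. Lei et al.~\cite{LLSZZ} treated the sphere. For general manifolds and $k>d/2$, the main theorem of Zhou and Shi~\cite[Theorem~2]{ZS26} provides a single-channel CNN with $O(N)$ parameters, where $N\asymp\varepsilon^{-d/(k-s)}$. It has $O(N)$ convolutional layers and $O(\log\log\varepsilon^{-1})$ fully connected layers of width $O(N\log^2\varepsilon^{-1})$. Their Theorem~3 is a multichannel counterpart.

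The proof in~\cite{ZS26} starts from error estimates for interpolation by restricted Mat\'ern kernels~\cite{FW}. The network cannot compute these kernels, so they must be approximated in turn. This takes a Bessel expansion, a cutoff at the singularity, a dyadic approximation of fractional powers and a trace theorem. An eigenvalue bound for the interpolation matrix then controls the accumulated error. Finally, the kernel arguments are produced by a ridge decomposition and a filter factorization.

Our proof uses none of these tools. We write $f$ exactly as
\[
f=\sum_{j=1}^K\chi_j\cdot(g_j\circ\pi_j),\qquad g_j\in H^k(\R^d),
\]
where $\pi_j$ selects $d$ of the $D$ coordinates and $\chi_j$ is a single B-spline on $\R^D$. The $\chi_j$ need not sum to one, because their normalization is absorbed into the $g_j$. Thus neither the charts nor the cutoffs have to be approximated. We replace $g_j$ by a spline with the same low frequencies, and one Fourier computation bounds the error for all real $s$ and $k$. The resulting function is a ReQU network of fixed depth. The convolutional layers only have to preserve the input, and a fixed binomial filter does so.

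The ingredients have a history. Linear charts with explicit ambient cutoffs were used by Shaham, Cloninger and Coifman~\cite{SCC} for $L^2$ and uniform approximation, and our construction is closest to theirs. Coordinate projections appear in~\cite[Section~7]{BGKP}, and B-splines in local coordinates in~\cite{CM}. Building splines from truncated-power activations goes back at least to Mhaskar~\cite{Mh}. Belomestny et al.~\cite{BNPS} used this idea for simultaneous ReQU approximation on the cube. Our Fourier computation is a simple case of the method of Strang and Fix~\cite{SF} and of de Boor, DeVore and Ron~\cite{BDR}. Treating filters as polynomials and using biases to keep ReLU linear are devices of D.-X.~Zhou~\cite{Zh}, and input-preserving multichannel convolutions occur in~\cite{WW}.

Two other results on manifolds are close to the theorem considered here. Liu et al.~\cite{Liu} control first derivatives with ReLU residual CNNs, using local Taylor polynomials and an approximate chart selector. Zhou and Shi~\cite{ZS25} use spline quasi-interpolation to obtain the rate $\varepsilon^{-d/(k-s)}$ for constant-depth, fully connected $\mathrm{ReLU}^{k-1}$ networks. That result allows general integrability exponents and has bounded weights, but it is stated for integers $k\ge3$ and $s$. The argument below needs no quasi-interpolant and no local polynomial estimate, and it treats fractional orders directly. It quotes no approximation theorem. We take as known only the elementary formulas for B-splines and the stability of Sobolev spaces under cutoffs and changes of coordinates.

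Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:main} states the theorems and compares them with~\cite{ZS26}, and Section~\ref{sec:conclusion} discusses their scope. The Appendix contains the notation and the complete proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions on Manifolds}
As in the approximation theorems of~\cite{ZS26}, $\M$ is a compact Riemannian manifold without boundary, smoothly embedded in $\R^D$, with $1\le d<D$. We fix $R>0$ such that $\M\subset[-R,R]^D$.

\subsection{Sobolev Functions on Manifolds}
Throughout, $|\cdot|$ denotes the maximum norm of a vector. For $t\ge0$ we use the following equivalent norm on $H^t(\R^d)$:
\[
\|g\|_{H^t}^2=\int_{\R^d}(1+|\xi|)^{2t}|\widehat g(\xi)|^2\,d\xi,
\qquad
\widehat g(\xi)=\int_{\R^d}g(y)e^{-2\pi\mathrm i\,y\cdot\xi}\,dy.
\]
The space $\HH^t(\M)$ is defined by a finite atlas and a smooth partition of unity. Different choices, as well as the definition through the Laplace--Beltrami operator, give equivalent norms. We need two standard facts; see~\cite[Chapter~4]{Ta} for background.
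\begin{enumerate}
\item[(S1)] Let $\pi:U\to\R^d$ be a smooth chart and let $E\subset U$ be compact. For $v$ supported in $E$, we have $\|v\|_{\HH^t(\M)}\asymp\|v\circ\pi^{-1}\|_{H^t}$, where $v\circ\pi^{-1}$ is extended by zero.
\item[(S2)] If $m\ge t$ is an integer, multiplication by a compactly supported $C^m$ function is bounded on $H^t(\R^d)$, and likewise on $\HH^t(\M)$.
\end{enumerate}
Both follow from the chain and product rules at integer orders, and by interpolation in between.

\subsection{The CNN Architectures}
We recall the two architectures of~\cite{ZS26}, with input $x\in\R^D$. The activations $\sigma_1(t)=t_+$ (ReLU) and $\sigma_2(t)=t_+^2$ (ReQU) act entrywise.

\paragraph{1-D Single-Channel Architecture.}
Fix a filter size $S\ge3$. Let $F^{(0)}(x)=x$ and $d_l=D+l(S-1)$ for $0\le l\le L$. The convolutional layers are
\[
F^{(l)}(x)=\sigma_1\big(T^{(l)}F^{(l-1)}(x)-b^{(l)}\big),\qquad
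T^{(l)}=\big(w^{(l)}_{i-j}\big)_{1\le i\le d_l,\ 1\le j\le d_{l-1}},
\]
for $l=1,\dots,L$, where the filter $w^{(l)}$ is supported on $\{0,\dots,S-1\}$ and $b^{(l)}\in\R^{d_l}$. Their output is downsampled by $\mathcal D(v)=(v_{iD})_{1\le i\le\lfloor d_L/D\rfloor}$. It then passes through $L_0$ fully connected layers $v\mapsto\sigma_2(Wv-b)$, of widths $d_{L+1},\dots,d_{L+L_0}$, and a scalar affine output map. The resulting class is denoted by $\mathcal F_{1\text{-channel}}$.

\paragraph{Multichannel Architecture.}
Here $2\le S\le D$, and a filter $w\in\R^S$ acts on $\R^D$ by $(T_wv)_i=\sum_{a=1}^Sw_av_{i+a-1}$, with $v_i=0$ for $i>D$. The input forms one channel. Each of the $L$ convolutional layers maps its input channels $v_j\in\R^D$ to the $J$ channels
\[
\sigma_1\Big(\sum_jT_{w_{j',j}}v_j+b_{j'}\one\Big),\qquad j'=1,\dots,J,
\]
where $b_{j'}\in\R$ and $\one=(1,\dots,1)^\top$. Finitely many linear functionals of the last layer are fed into fully connected layers as above. This class is denoted by $\mathcal F_{\mathrm{Mult}}$.

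In both classes, the parameter count $\mathcal S$ includes each filter entry once, together with all nonzero biases and all other nonzero weights. Repeated weights in the fully connected layers are counted every time they occur.

\section{Main Simultaneous Approximation Results}\label{sec:main}

We begin with the single-channel architecture. The implied constants do not depend on $f$ or $\varepsilon$.

\begin{theorem}\label{thm:single}
Let $0\le s<k$ be real numbers and let $S\ge3$. For every $f\in\HH^k(\M)$ and $0<\varepsilon\le1$, there is a network $u\in\mathcal F_{1\text{-channel}}$ with depths
\[
L=\Big\lceil\frac{D(D-1)}{S-1}\Big\rceil,\qquad
L_0=\lceil\log_2(k+d+1)\rceil+\lceil\log_2(D+d)\rceil,
\]
with widths and parameter count
\[
d_{L+1},\dots,d_{L+L_0}\lesssim\varepsilon^{-d/(k-s)},\qquad
\mathcal S\lesssim\varepsilon^{-d/(k-s)},
\]
and with error
\[
\|f-u\|_{\HH^s(\M)}\lesssim\varepsilon\,\|f\|_{\HH^k(\M)}.
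\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:single} contains~\cite[Theorem~2]{ZS26}; for $\varepsilon>1$ the zero function suffices. In that theorem $k=\tau-(D-d)/2$, where $\tau>D/2$ is the order of the kernel, so that $k>d/2$. Here every $k>0$ is allowed, both depths are constant, and the width has no logarithmic factor. In particular, the single-channel class does not require a depth that grows with $1/\varepsilon$.
\end{remark}

\begin{remark}
The text and the proofs of~\cite{ZS26} use ReQU throughout the fully connected stage, and we do the same. The displayed definition of the hypothesis class there names ReQU only for layer $L+1$. This must be a misprint, because the theorem would then be false. Indeed, such a network is piecewise quadratic along any segment. On a closed curve containing a segment of the $x_1$-axis, it therefore cannot approximate $x_1^3$ in $\HH^3$.
\end{remark}

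The same approximant gives the multichannel result, which contains~\cite[Theorem~3]{ZS26}.

\begin{theorem}\label{thm:multi}
Let $2\le S\le D$. Theorem~\ref{thm:single} holds with $\mathcal F_{\mathrm{Mult}}$ in place of $\mathcal F_{1\text{-channel}}$, with convolutional depth $L=\lceil(D-1)/(S-1)\rceil$ and channel size $J=1$. The value of $L_0$ and the bounds on the widths, the parameter count and the error are unchanged.
\end{theorem}

\begin{remark}
In both theorems only the output weights depend on $f$. For a given accuracy, all the approximants therefore lie in one linear space of dimension $O(\varepsilon^{-d/(k-s)})$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The simultaneous approximation theorems of~\cite{ZS26} reduce to one Fourier estimate on $\R^d$, once the charts, the cutoffs and the basis functions are chosen so that the network computes them exactly. In our construction the convolutional block has bounded size, and all but $O(1)$ of the parameters lie in the sparse ReQU layers. The rate is thus attained without learning any convolutional feature.

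As in the theorems of~\cite{ZS26}, we work with $L^2$-based Sobolev spaces on manifolds without boundary, and the constants may depend on the ambient dimension. We do not revisit the part of that paper devoted to boundary value problems.

\section*{Appendix}
\appendix

\section{Notations}\label{app:notation}

The relation $A\lesssim B$ means $A\le CB$ with $C$ depending only on $\M\subset\R^D$, $k$, $s$ and $S$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Fix
\[
q=\lceil\log_2(k+d+1)\rceil,\qquad r=2^q+1\ge k+d+2.
\]
Let $B$ be the cardinal B-spline of order $r$, that is, the $r$-fold convolution of the indicator function of $[0,1]$. It is of class $C^{r-2}$, positive on $(0,r)$ and zero elsewhere, and it satisfies (see~\cite[Chapter~4]{Ch})
\begin{equation}\label{eq:B}
B(t)=\frac1{(r-1)!}\sum_{j=0}^r(-1)^j\binom rj(t-j)_+^{r-1},
\qquad
|\widehat B(\omega)|=\Big|\frac{\sin\pi\omega}{\pi\omega}\Big|^r.
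\end{equation}
For $z\in\R^p$ we put $\Phi_p(z)=B(z_1)\cdots B(z_p)$.

\section{Supplement for approximation error analysis}\label{app:proofs}

We first deduce the theorems from three lemmas, which are stated and proved in Sections~\ref{app:spline} and~\ref{app:network}.

\subsection{Proofs of Theorems~\ref{thm:single} and~\ref{thm:multi}}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
\emph{(a) An exact decomposition.}
Let $y\in\M$. Some projection $\pi_y:\R^D\to\R^d$ onto $d$ of the coordinates is injective on the tangent space at $y$. By the inverse function theorem, it restricts to a chart on a neighborhood $U_y$ of $y$ in $\M$; we write $\pi_y^{-1}$ for the inverse of this chart. The function
\[
\chi_y(x)=\Phi_D\big(a_y(x-y)+\one\big)
\]
is positive at $y$, and for large $a_y>0$ its support meets $\M$ in a compact subset of $U_y$. By compactness, we can select finitely many of these triples, written $(U_j,\pi_j,\chi_j)$ for $1\le j\le K$, such that $\Theta=\sum_j\chi_j^2$ is positive on $\M$.

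Define $g_j=(\chi_jf/\Theta)\circ\pi_j^{-1}$, extended by zero to $\R^d$. The function $\chi_j/\Theta$ is $C^{r-2}$ on $\M$ and $r-2\ge k$, so (S1) and (S2) give $\|g_j\|_{H^k}\lesssim\|f\|_{\HH^k(\M)}$. The identity $\chi_j\cdot(g_j\circ\pi_j)=\chi_j^2f/\Theta$ holds on $U_j$ by definition, and both sides vanish on $\M\setminus U_j$. Summing over $j$ gives
\[
f=\sum_{j=1}^K\chi_j\cdot(g_j\circ\pi_j)\qquad\text{on }\M.
\]

\emph{(b) The approximant.}
Let $n=\lceil\varepsilon^{-1/(k-s)}\rceil$. Let $G_j=\sum_\nu c_{j,\nu}\Phi_d(n\,\cdot-\nu)$ be the spline that Lemma~\ref{lem:spline} assigns to $g_j$, and set $u=\sum_j\chi_j\cdot(G_j\circ\pi_j)$. By (S1), (S2) and that lemma,
\begin{align*}
\|f-u\|_{\HH^s(\M)}
&\lesssim\sum_j\big\|(\chi_j\circ\pi_j^{-1})(g_j-G_j)\big\|_{H^s}
\lesssim\sum_j\|g_j-G_j\|_{H^s}\\
&\lesssim n^{s-k}\|f\|_{\HH^k(\M)}\le\varepsilon\|f\|_{\HH^k(\M)}.
\end{align*}

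\emph{(c) The network.}
Each product $\chi_j(x)\Phi_d(n\pi_jx-\nu)$ is $\Phi_{D+d}$ evaluated at an affine function of $x$. It vanishes on $\M$ unless $|\nu|\le nR+r$. Hence, on $\M$,
\begin{equation}\label{eq:u}
u(x)=\sum_{i=1}^Nc_i\,\Phi_{D+d}\big(A_i(x)\big),
\qquad
N\le K(2nR+2r+1)^d\lesssim\varepsilon^{-d/(k-s)},
\end{equation}
with affine maps $A_i$ that do not depend on $f$.

Take the convolutional layers of Lemma~\ref{lem:conv}, which do not depend on $n$. On $\M$, each $A_i(x)$ is then an affine function of the vector $\mathcal D(F^{(L)}(x))$. Place $N$ copies of the network for $\Phi_{D+d}$ from Lemma~\ref{lem:requ} side by side. Absorb these affine functions into their first layers, and sum their outputs with the weights $c_i$. The resulting CNN equals $u$ on $\M$ and has the stated depths. Each copy has $O(1)$ neurons and parameters, so the widths and $\mathcal S$ are $O(N)$.
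\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
In every layer use the filter $w=(1,0,\dots,0)$, for which $T_w$ is the identity. Take the bias $R$ in the first layer and $0$ afterwards. For $x\in\M$, every layer outputs the nonnegative vector $x+R\one$. Pass its $D$ entries to the fully connected stage, and realize~\eqref{eq:u} as before.
\end{proof}

\subsection{Approximation by splines}\label{app:spline}

The following estimate is classical~\cite{SF,BDR}, and we include a direct proof.

\begin{lemma}\label{lem:spline}
For every real-valued $g\in H^k(\R^d)$ and every integer $n\ge1$, there are real numbers $c_\nu$ such that $G(y)=\sum_{\nu\in\Z^d}c_\nu\Phi_d(ny-\nu)$ satisfies
\[
\|g-G\|_{H^s}\lesssim n^{s-k}\|g\|_{H^k},\qquad 0\le s<k.
\]
\end{lemma}

\begin{proof}
Write $\Phi=\Phi_d$ and $Q=[-n/2,n/2)^d$. By~\eqref{eq:B}, $|\widehat\Phi(\xi/n)|\ge(2/\pi)^{rd}$ on $Q$. We can therefore define $(c_\nu)\in\ell^2(\Z^d)$ by the Fourier expansion
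\[
\frac{n^d\,\widehat g(\xi)}{\widehat\Phi(\xi/n)}
=\sum_{\nu\in\Z^d}c_\nu e^{-2\pi\mathrm i\,\nu\cdot\xi/n}
\qquad\text{in }L^2(Q).
\]
The series for $G$ converges in $L^2(\R^d)$, because the supports of its terms have bounded overlap. Its Fourier transform is $n^{-d}\widehat\Phi(\xi/n)$ times the $n\Z^d$-periodic series above. In particular, $\widehat G=\widehat g$ on $Q$.

For $\xi\in Q$ and $\mu\in\Z^d\setminus\{0\}$, periodicity and~\eqref{eq:B} give
\[
|\widehat G(\xi+n\mu)|
=|\widehat g(\xi)|\prod_{i:\,\mu_i\ne0}\Big|\frac{\xi_i}{\xi_i+n\mu_i}\Big|^r
\le|\widehat g(\xi)|\Big(\frac{2|\xi|}{n|\mu|}\Big)^r
\le|\mu|^{-r}\Big(\frac{2|\xi|}n\Big)^k|\widehat g(\xi)|.
\]
The first inequality uses $|\xi_i+n\mu_i|\ge n|\mu_i|/2$: every factor is at most $1$, and we keep one with $|\mu_i|=|\mu|$. The second uses $2|\xi|\le n$ and $r\ge k$. Since $1+|\xi+n\mu|\le3n|\mu|$, we obtain
\[
\int_{\R^d\setminus Q}(1+|\xi|)^{2s}|\widehat G|^2\,d\xi
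\le(3n)^{2s}\Big(\frac2n\Big)^{2k}\|g\|_{H^k}^2\sum_{\mu\ne0}|\mu|^{2s-2r}.
\]
The sum is finite because $2(r-s)>d$. Also, $|\xi|\ge n/2$ outside $Q$, so
\[
\int_{\R^d\setminus Q}(1+|\xi|)^{2s}|\widehat g|^2\,d\xi
\le(n/2)^{2(s-k)}\|g\|_{H^k}^2.
\]
As $\widehat g-\widehat G$ vanishes on $Q$, these two bounds prove the estimate. Replacing the $c_\nu$ by their real parts does not increase the error.
\end{proof}

\subsection{Exact realization by CNNs}\label{app:network}

The first construction is standard; compare~\cite{Mh,BNPS}.

\begin{lemma}\label{lem:requ}
The function $\Phi_p$ is computed exactly on $\R^p$ by a network with $q+\lceil\log_2p\rceil$ ReQU layers and an affine output.
\end{lemma}

\begin{proof}
Applying $\sigma_2$ to $z_i-j$ a total of $q$ times gives $(z_i-j)_+^{2^q}=(z_i-j)_+^{r-1}$. By~\eqref{eq:B}, the nonnegative numbers $B(z_1),\dots,B(z_p)$ are thus linear functions of layer $q$. Pad this list with the constant $1$ to length $2^{\lceil\log_2p\rceil}$. Since
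\[
ab=\tfrac12\big(\sigma_2(a+b)-\sigma_2(a)-\sigma_2(b)\big)\qquad\text{for }a,b\ge0,
\]
each further layer multiplies the entries in pairs and halves the length of the list.
\end{proof}

It remains to carry the input through the single-channel layers and the downsampling. We use the observation, usually attributed to Haj\'os~\cite{Ha}, that a nonzero polynomial with a $p$-fold nonzero root has more than $p$ terms. Its proof is included below.

\begin{lemma}\label{lem:conv}
Let $L=\lceil D(D-1)/(S-1)\rceil$. There are $L$ single-channel convolutional layers and a matrix $\Lambda$ such that
\[
x=\Lambda\,\mathcal D\big(F^{(L)}(x)\big)-R\one\qquad\text{for all }x\in[-R,R]^D.
\]
\end{lemma}

\begin{proof}
Use the filter $w_i=\binom{S-1}{i}$ in every layer. Set $b^{(1)}=-RT^{(1)}\one$ and $b^{(l)}=0$ for $l>1$. The filter and the vector $x+R\one$ are nonnegative, so every ReLU acts as the identity. Thus $F^{(L)}(x)=T(x+R\one)$ with $T=T^{(L)}\cdots T^{(1)}$. It suffices to show that $\mathcal DT$ is injective, since $\Lambda$ can then be any left inverse.

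Put $p=L(S-1)$, so that $d_L=p+D\ge D^2$. Convolution is multiplication of polynomials, so for $v\in\R^D$,
\[
P(z):=\sum_{i=1}^{p+D}(Tv)_i\,z^i=(1+z)^p\sum_{j=1}^Dv_jz^j.
\]
Suppose that $\mathcal D(Tv)=0$. Then $Tv$ is supported on the set $I=\{1,\dots,p+D\}\setminus\{D,2D,\dots,D^2\}$, which has $p$ elements. Applying $(z\,\frac{d}{dz})^j$ to $P$ and setting $z=-1$ gives
\[
\sum_{i\in I}i^j(-1)^i(Tv)_i=0,\qquad j=0,\dots,p-1.
\]
This is a nonsingular Vandermonde system. Hence $P=0$, and so $v=0$.
\end{proof}

\end{document}
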